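# Improved Finite Element Error Estimates and Lower Bounds for Parabolic Optimal Control Problems with Pointwise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the DG(0)-CG(1) variational discretization of box-constrained distributed control of the heat equation on a convex polygon or polyhedron, with the state observed at finitely many points in space or in time. The known error bound for control and state is $\mathcal O(k^{1/2}+h)$ up to logarithms. On quasi-uniform spatial meshes and arbitrary time grids we prove the following orders, also up to logarithms. First, for square integrable targets, the state error is $\mathcal O(k+h^2)$ in two dimensions and for pure time observations, and $\mathcal O(k^{2/3}+h^{4/3})$ in the remaining three-dimensional case. Second, for pure spatial observations in three dimensions and targets with half a time derivative (bounded variation suffices), the state error is $\mathcal O(k+h^2)$ and the $L^2$ control error is $\mathcal O(k^{3/4}+h^{3/2})$. Finally, we show that none of these orders, viewed as a power of $k+h^2$, can be raised uniformly on bounded sets of targets.

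## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n=2,3$, be a convex polygon or polyhedron, let $\omega\subseteq\Omega$ be the control domain, and put $I=(0,T)$. The state $y$ solves

$$\partial_ty-\Delta y=u\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=0.\tag{1.1}$$

The control is extended by zero outside $\omega$ and belongs to
$$U_{ad}=\{u\in L^2(I\times\omega):u_a\le u\le u_b\ \text{a.e.}\},\qquad-\infty<u_a<u_b<\infty .$$
We are given distinct points $x^1,\dots,x^{N_1}\in\Omega$ with targets $y^i_{d_S}\in L^2(I)$, and times $t^1,\dots,t^{N_2}\in I$, $t^{N_2+1}=T$, with targets $y^j_{d_T}\in L^2(\Omega)$. For $\alpha>0$ and $\beta\in[1,2]$, the problem is to minimize

$$\mathcal J_\beta(y,u)=\frac{2-\beta}2\sum_{i=1}^{N_1}\|y(\cdot,x^i)-y^i_{d_S}\|^2_{L^2(I)}+\frac{\beta-1}2\sum_{j=1}^{N_2+1}\|y(t^j)-y^j_{d_T}\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(I\times\omega)}\tag{1.2}$$

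over $u\in U_{ad}$, subject to (1.1). Thus $\beta=1$ means pure spatial observation and $\beta=2$ means pure time observation.

The elliptic counterpart has been studied extensively; see [1, 3, 4] and, for a recent bilinear version, [17]. Behringer, Meidner and Vexler [1] use the fact that a nonzero residual makes a control constraint active near the observation point. They obtain the control order $h^2|\ln h|^2$ in two dimensions, while their order in three dimensions is $h|\ln h|$. For parabolic equations with measure data and for pointwise controls we refer to [8, 11, 12], and for pointwise smoothing error estimates to [13, 14].

Problem (1.2) was analyzed by Liang, Gong and Xie [15]. They combined the DG(0)-CG(1) method with variational discretization [10] and proved, under regularity conditions on the time grid, that

$$\|\bar u-\bar u_{kh}\|_{L^2(I\times\omega)}+\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega)}\le C|\ln h|\Big(\ln\frac Tk\Big)^{3/4}(k^{1/2}+h).\tag{1.3}$$

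Here $k$ is the largest time step and $h$ is the mesh size. We know of no later improvement of (1.3), although the two-dimensional experiments in [15] indicate the order $k+h^2$ for the state.

Our aim is to determine the correct orders for the same scheme. Set
$$\varepsilon=k+h^2,\qquad\ell=|\ln\varepsilon|,\qquad\|y\|_*=\sup_{0<t\le T}\|y(t)\|_{L^2(\Omega)}+\sqrt{2-\beta}\sum_{i=1}^{N_1}\|y(\cdot,x^i)\|_{L^2(I)} .$$
Theorems 5.1 and 5.2 give the following bounds, up to constants, for small $\varepsilon$. The spatial mesh is quasi-uniform, the time grid is arbitrary, and $k$ and $h$ are not coupled.

| Case | State in the $*$-norm, control in $L^1$ | Control in $L^2$ |
|---|---|---|
| $\beta=2$, $n=2,3$, $L^2$ targets | $\ell\varepsilon$ | $\varepsilon^{1/2}$ |
| $\beta<2$, $n=2$, $L^2$ targets | $\ell^4\varepsilon$ | $\varepsilon^{1/2}$ |
| $\beta<2$, $n=3$, $L^2$ targets | $\ell^{5/3}\varepsilon^{2/3}$ | $\ell^{5/4}\varepsilon^{1/2}$ |
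| $\beta=1$, $n=3$, targets of smoothness $s\in[0,\frac12]$ | $\ell^{9/2}\varepsilon^{2/(3-2s)}$ | $\ell^3\varepsilon^{3/(6-4s)}$ |

Smoothness is defined in (2.3). The state bound in the last row also holds for $1<\beta<2$ if the $y^j_{d_T}$ are bounded. The first three rows require no more of the data than (1.3). There we raise the order for the state, and for the $L^2$ control error we remove or reduce the logarithm.

Section 6 shows on a model problem that the powers of $\varepsilon$ are best possible in the first three rows, and in the last row for $s=0$ and $s=\frac12$. This is meant in the worst case over bounded sets of targets, so the targets may depend on the mesh. We do not claim optimality for $0<s<\frac12$, for the logarithms, or for the term $h^{4/3}$ when $k\ll h^2$.

The proof compares $\bar u_{kh}$ with an intermediate control, obtained by projecting the discrete adjoint state driven by the exact residual. This is in the spirit of the supercloseness arguments in [7, 16]. In three dimensions the intermediate control can be wrong by $\mathcal O(1)$ in a ball of radius $\varepsilon^{1/3}$ around $x^i$, which changes the observed value by $\varepsilon^{2/3}$. For smoother targets we shrink this ball by a quantitative version of the active set idea of [1], which allows the residual to vanish and change sign.

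Section 2 collects facts on the heat equation, and Section 3 treats the optimality system. Section 4 introduces the scheme and proves its stability. The error estimates are in Section 5 and the lower bounds in Section 6.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $(\cdot,\cdot)_I$ and $\|\cdot\|_I$ for those of $L^2(I\times\Omega)$. The operator norm on $L^2(\Omega)$ is also written $\|\cdot\|$. Put $u_*=\max\{|u_a|,|u_b|\}$.

Constants $C,c>0$ may depend on $\Omega,T,\alpha,\beta,u_*$, the observation points, the spatial mesh constants, and an upper bound for the norms of the targets in the spaces named in each statement. They do not depend on $h$ or on the time grid. We assume throughout that $\varepsilon$ is sufficiently small.

Fix $d_0>0$ such that the balls $B_{2d_0}(x^i)$ are disjoint and contained in $\Omega$. Set $B^i=B_{d_0}(x^i)$ and $\Omega_0=\bigcup_iB^i$.

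Let $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. By convexity, $\|v\|_{H^2}\le C\|Av\|$. The solution operator of (1.1) is
$$(Sf)(\sigma)=\int_0^\sigma e^{-(\sigma-t)A}f(t)\,dt .$$
Let $G(\tau,x;x_0)$ be the kernel of $e^{-\tau A}$, and let $\Gamma(\tau,x)=(4\pi\tau)^{-n/2}e^{-|x|^2/(4\tau)}$. For $q=0,1,2$ we have

$$0\le G(\tau,x;x_0)\le\Gamma(\tau,x-x_0),\qquad|\partial_\tau^q\Gamma(\tau,x)|\le C(\tau+|x|^2)^{-n/2-q},\tag{2.1}$$

$$\big|\partial_\tau^q\big(\Gamma(\tau,x-x_0)-G(\tau,x;x_0)\big)\big|\le C\qquad(x\in\Omega,\ x_0\in\Omega_0).\tag{2.2}$$

Estimate (2.2) follows from the maximum principle, since the function in it is caloric with zero initial values and bounded boundary values.

**Lemma 2.1.** *Let $\mu(\rho)=\ell\rho$ for $n=2$ and $\mu(\rho)=\rho^{1/2}$ for $n=3$. Fix $i$, let $\sqrt\varepsilon\le\rho_0\le d_0$, and put $Q_\rho=I\times\{x\in\Omega:\rho\le|x-x^i|<2\rho\}$. If $f\in L^2(I\times\Omega)$ and $|f|\le2u_*$ on $I\times B_{\rho_0}(x^i)$, then*
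$$\|Sf\|_*\le C\mu(\rho_0)\rho_0^{n/2}+C\sum_\rho\mu(\rho)\|f\|_{L^2(Q_\rho)} .$$
*The sum runs over $\rho=2^m\rho_0\le\operatorname{diam}\Omega$, $m\ge0$, and has at most $C\ell$ terms.*

*Proof.* Suppose first that $f$ vanishes outside $I\times B_{2\rho}(x^i)$, where $\sqrt\varepsilon\le\rho\le\operatorname{diam}\Omega$. Then $\|f(t)\|_{L^1}\le C\rho^{n/2}\|f(t)\|$, and (2.1) gives
$$\|e^{-\tau A}f(t)\|_{L^\infty}\le C\min\{\tau^{-n/4},\rho^{n/2}\tau^{-n/2}\}\|f(t)\|,$$
$$\|e^{-\tau A}f(t)\|\le C\min\{1,\rho^{n/2}\tau^{-n/4}\}\|f(t)\| .$$
The $L^1(0,T)$ norm of the first minimum and the $L^2(0,T)$ norm of the second are at most $C\mu(\rho)$. The Young and Cauchy–Schwarz inequalities yield $\|Sf\|_*\le C\mu(\rho)\|f\|_I$. For general $f$, apply this to its restrictions to $I\times B_{\rho_0}(x^i)$ and to each $Q_\rho$. $\square$

Functions on $I$ are extended by zero to $\mathbb R$. For $0\le s\le\frac12$ we use the Nikolskii norm

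$$[f]_s=\|f\|_{L^2(I)}+\sup_{0<\tau\le T}\tau^{-s}\|f(\cdot+\tau)-f\|_{L^2(\mathbb R)} .\tag{2.3}$$

For $s=0$ it is equivalent to the $L^2$ norm. It is finite on $H^s(I)$ for $s<\frac12$, and on $BV(I)$ and $C^{1/2}(\bar I)$ for $s=\frac12$.

**Lemma 2.2.** *Every $u\in U_{ad}$ satisfies $|Su|\le u_*T$ and $[(Su)(\cdot,x^i)]_{1/2}\le C$.*

*Proof.* By (2.1) and (2.2), $\|G(t,\cdot;x_0)\|_{L^1}\le1$ for all $x_0$, and $\|\partial_tG(t,\cdot;x^i)\|_{L^1}\le C/t$ for $t\le T$. This gives the first claim, and also
$$|Su(\sigma+\tau,x^i)-Su(\sigma,x^i)|\le u_*\tau+u_*\int_0^T\min\{2,C\tau/t\}\,dt\le C\tau^{1/2}.\qquad\square$$

## 3. Optimal control problems

Let $Z=L^2(I)^{N_1}\times L^2(\Omega)^{N_2+1}$, and define
$$\mathcal Cy=\big((\sqrt{2-\beta}\,y(\cdot,x^i))_i,\ (\sqrt{\beta-1}\,y(t^j))_j\big),\qquad z=\big((\sqrt{2-\beta}\,y^i_{d_S})_i,\ (\sqrt{\beta-1}\,y^j_{d_T})_j\big).$$
Then $\|\mathcal Cy\|_Z\le C\|y\|_*$, and $K=\mathcal CS:L^2(I\times\Omega)\to Z$ is bounded. The reduced functional $\frac12\|Ku-z\|_Z^2+\frac\alpha2\|u\|_I^2$ has a unique minimizer $\bar u$ in $U_{ad}$, and we put $\bar y=S\bar u$.

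With $\Pi(p)=\max\{u_a,\min\{u_b,-p/\alpha\}\}$, the necessary and sufficient optimality condition is (cf. [15, Theorem 3.1])

$$\bar u=\chi_\omega\Pi(\bar p),\qquad\bar p=K^*\bar r,\qquad\bar r=K\bar u-z.\tag{3.1}$$

Set $r_i=(2-\beta)(\bar y(\cdot,x^i)-y^i_{d_S})$ and $g_j=(\beta-1)(\bar y(t^j)-y^j_{d_T})$. Then $\|r_i\|_{L^2(I)}+\|g_j\|\le C$ by Lemma 2.2, and

$$\bar p(t)=\sum_i\int_0^TG(\tau,\cdot;x^i)\,r_i(t+\tau)\,d\tau+\sum_{j:\,t^j>t}e^{-(t^j-t)A}g_j .\tag{3.2}$$

The remaining two lemmas of this section are used only for smoother targets. The first says that $\Pi$ is sensitive only to the relative perturbation of a large argument.

**Lemma 3.1.** *For all $a,w,\delta\in\mathbb R$,*
$$|\Pi(w+(1+\delta)a)-\Pi(w+a)|\le4|\delta|\,(u_*+|w|/\alpha).$$

*Proof.* The left side is at most $2u_*$, which settles the case $|\delta|\ge\frac12$. If $|\delta|<\frac12$ and the left side is nonzero, then $|w+(1+\theta\delta)a|\le\alpha u_*$ for some $\theta\in[0,1]$. Hence $|a|\le2(\alpha u_*+|w|)$. The claim follows because $\Pi$ has Lipschitz constant $1/\alpha$. $\square$

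**Assumption $(R_s)$.** We have $n=3$, $\beta<2$, $0\le s\le\frac12$, and $[y^i_{d_S}]_s<\infty$ for all $i$. If $\beta>1$, we also have $y^j_{d_T}\in L^\infty(\Omega)$ for $j=1,\dots,N_2+1$.

**Lemma 3.2.** *Under $(R_s)$ we have $[r_i]_s+\|g_j\|_{L^\infty}\le C$. Moreover, $\bar p(t,x)=r_i(t)\Psi_i(x)+w_i(t,x)$ on $I\times B^i$, where*
$$\Psi_i(x)\ge\frac c{|x-x^i|},\qquad\|w_i\|_{L^2(I,L^\infty(B^i\setminus B_\rho(x^i)))}\le C\ell\rho^{2s-1}\quad(\sqrt\varepsilon\le\rho<d_0).$$

*Proof.* The first claim follows from Lemma 2.2. The function $\Psi_i(x)=\int_0^T\Gamma(\tau,x-x^i)\,d\tau$ has the stated lower bound. In (3.2), the terms containing $g_j$, and those containing $r_{i'}$ with $i'\ne i$, are bounded on $I\times B^i$. By (2.2),
$$|w_i(t,x)|\le C+\int_0^T\Gamma(\tau,x-x^i)\,|r_i(t+\tau)-r_i(t)|\,d\tau .$$
By (2.1) and Minkowski's inequality, the norm of $w_i$ in question is at most
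$$C+C\int_0^T\frac{\tau^s\,d\tau}{(\tau+\rho^2)^{3/2}}\le C+C\rho^{2s-1}\int_0^T\frac{d\tau}{\tau+\rho^2}\le C\ell\rho^{2s-1}.\qquad\square$$

## 4. Finite element discretization for the control problem

Let $0=t_0<\dots<t_M=T$ be any grid, with $I_m=(t_{m-1},t_m]$, $k_m=t_m-t_{m-1}$ and $k=\max k_m$. Observation times may or may not be grid points.

Let $V_h\subset H^1_0(\Omega)$ consist of the continuous piecewise linear functions on a shape regular, quasi-uniform simplicial mesh with largest diameter $h$. We denote the $L^2$ projection, the Ritz projection and the nodal interpolant by $P_h$, $R_h$ and $\pi_h$. The operator $A_h$ on $V_h$ is defined by $(A_h\chi,\psi)=(\nabla\chi,\nabla\psi)$, so that $A_hR_h=P_hA$.

The DG(0)-CG(1) solution $S_{kh}f$ equals $y_m\in V_h$ on $I_m$, where

$$y_m-y_{m-1}+k_mA_hy_m=\int_{I_m}P_hf\,dt,\qquad y_0=0.\tag{4.1}$$

With $K_{kh}=\mathcal CS_{kh}$, the discrete control $\bar u_{kh}$ minimizes $\frac12\|K_{kh}u-z\|_Z^2+\frac\alpha2\|u\|_I^2$ over $U_{ad}$, and $\bar y_{kh}=S_{kh}\bar u_{kh}$. This is the scheme of [15]. Its optimality condition is

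$$\bar u_{kh}=\chi_\omega\Pi(\bar p_{kh}),\qquad\bar p_{kh}=K_{kh}^*(K_{kh}\bar u_{kh}-z).\tag{4.2}$$

For $t\in I_m$ and $\sigma\in I_l$ define
$$E_{kh}(t,\sigma)=\prod_{j=m}^l(1+k_jA_h)^{-1}P_h\quad\text{if }m\le l,\qquad E_{kh}(t,\sigma)=0\quad\text{if }m>l .$$
Likewise, let $E(t,\sigma)=e^{-(\sigma-t)A}$ for $t<\sigma$, and $E(t,\sigma)=0$ otherwise. These operators are self-adjoint, and

$$(Sf)(\sigma)=\int_IE(t,\sigma)f(t)\,dt,\qquad(S_{kh}f)(\sigma)=\int_IE_{kh}(t,\sigma)f(t)\,dt.\tag{4.3}$$

In estimates for them we write $\tau=|\sigma-t|>0$. If $m\le l$, we also write $\tau'=t_l-t_{m-1}\in[\tau,\tau+2k]$.

**Lemma 4.1.** *For $v\in H^2(\Omega)\cap H^1_0(\Omega)$,*

$$\|v-R_hv\|+h^{n/2}\|v-R_hv\|_{L^\infty}\le Ch^2\|Av\|,\qquad\|R_hv\|_{W^{1,6}}\le C\|Av\|.\tag{4.4}$$

*There is $C_0\ge2$ such that, if $d\ge C_0h$, $B_{3d}(x_0)\subset\Omega$ and $v\in W^{2,\infty}(B_{2d}(x_0))$, then*

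$$|(v-R_hv)(x_0)|\le Ch^2\ln(d/h)\,\|\nabla^2v\|_{L^\infty(B_{2d}(x_0))}+Cd^{-n/2}\|v-R_hv\|.\tag{4.5}$$

*Proof.* The bounds (4.4) follow from the standard $L^2$ and $H^1$ error estimates, combined with interpolation and inverse estimates [2]. Inequality (4.5) is the interior estimate of Schatz and Wahlbin [18, Theorem 5.1 and Corollary 5.1], applied on a ball of unit size and rescaled. $\square$

The first inequality in the next lemma is the discrete Gagliardo–Nirenberg inequality (cf. [9, 13]).

**Lemma 4.2.** *For $\chi\in V_h$, $v\in L^2(\Omega)$ and $f\in L^2(I\times\Omega)$,*

$$\|\chi\|_{L^\infty}\le C\|\chi\|^{1-n/4}\|A_h\chi\|^{n/4},\qquad\|\chi\|_{C^{1/2}(\bar\Omega)}\le C\|A_h\chi\|,\tag{4.6}$$

$$\|E_{kh}\|\le1,\qquad\|A_hE_{kh}\|\le\tau^{-1},\qquad\|E_{kh}v\|_{L^\infty}\le C\tau^{-n/4}\|v\|,\tag{4.7}$$

$$\|S_{kh}f\|_*+\|A_hS_{kh}f\|_I\le C\|f\|_I.\tag{4.8}$$

*Proof.* Let $w=A^{-1}A_h\chi$, so that $R_hw=\chi$. Since $h^2\|A_h\chi\|\le C\|\chi\|$, (4.4) gives $\|w\|\le C\|\chi\|$ and $\|w-\chi\|_{L^\infty}\le C\|\chi\|^{1-n/4}\|A_h\chi\|^{n/4}$. Now (4.6) follows from $\|w\|_{L^\infty}\le C\|w\|^{1-n/4}\|Aw\|^{n/4}$ and the embedding $W^{1,6}\subset C^{1/2}$.

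The bounds (4.7) follow from $\prod_j(1+k_j\lambda)\ge1+\tau'\lambda$ for $\lambda\ge0$, and from (4.6). With (4.3) and Young's inequality they bound $\|S_{kh}f\|_*$. Testing (4.1) with $A_hy_m$ and summing over $m$ gives $\|A_hS_{kh}f\|_I\le\|f\|_I$. $\square$

We next localize the discrete evolution. The proof combines the exponential weights of Davies [5] with the superapproximation argument familiar from weighted finite element estimates [19, Chapter 6].

**Lemma 4.3.** *If $x_0\in\Omega_0$, $\rho>0$ and $v\in L^2(\Omega)$ vanishes on $\Omega\cap B_\rho(x_0)$, then*
$$|(E_{kh}(t,\sigma)v)(x_0)|\le C\tau^{-3/4}e^{-c\rho/\sqrt{\tau+\varepsilon}}\|v\| .$$

*Proof.* We may assume $m\le l$.

Step 1. Let $\phi=e^{\pm\gamma|x-x_0|}$ with $0<\gamma h\le1$. For $\chi\in V_h$ put $\zeta=(1-\pi_h)(\phi^2\chi)$. On each element, $\phi$ is comparable to any one of its values $\phi_0$, and $\zeta=(1-\pi_h)((\phi^2-\phi_0^2)\chi)$. Since $|\phi^2-\phi_0^2|+h|\nabla\phi^2|\le C\gamma h\phi_0^2$ there, elementwise inverse estimates give

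$$\|\phi^{-1}\zeta\|+h\|\phi^{-1}\nabla\zeta\|\le C\gamma h\|\phi\chi\|.\tag{4.9}$$

For $\chi=P_hf$ we have $\|\phi\chi\|^2=(\chi-f,\zeta)+(\phi f,\phi\chi)$. Hence, if $\gamma h$ is below a fixed small constant, then for both signs in $\phi$,

$$\|\phi P_hf\|\le C\|\phi f\|.\tag{4.10}$$

Step 2. For any $\chi\in V_h$ we have $P_h(\phi^2\chi)=\phi^2\chi-(\zeta-P_h\zeta)$. By (4.9), an inverse estimate and (4.10), $\|\phi^{-1}\nabla(\zeta-P_h\zeta)\|\le C\gamma\|\phi\chi\|$. Therefore
$$(A_h\chi,\phi^2\chi)=(\nabla\chi,\nabla P_h(\phi^2\chi))\ge\|\phi\nabla\chi\|^2-C\gamma\|\phi\nabla\chi\|\,\|\phi\chi\|\ge-C_1\gamma^2\|\phi\chi\|^2,$$
and so $(1-C_1\gamma^2k_j)\|\phi\chi\|\le\|\phi(1+k_jA_h)\chi\|$.

Choose $\gamma=c/\sqrt{\tau+\varepsilon}$, with $c$ so small that (4.10) holds and $C_1\gamma^2\tau'\le\frac12$. Then $\prod_{j=m}^l(1-C_1\gamma^2k_j)\ge\frac12$. For $w=E_{kh}v$ and $\phi=e^{-\gamma|x-x_0|}$ we obtain
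$$\|\phi w\|\le C\|\phi v\|\le Ce^{-\gamma\rho}\|v\| .$$

Step 3. Let $d=c'\sqrt\tau\,e^{-\gamma\rho/2}$, with a fixed $c'$ so small that $d\le d_0$ and $\gamma d\le1$. Comparing $w(x_0)$ with the mean of $w$ over $B_d(x_0)$, and using (4.6) and (4.7), we get
$$|w(x_0)|\le Cd^{-n/2}\|\phi w\|+Cd^{1/2}\tau^{-1}\|v\|\le C\tau^{-3/4}e^{-\gamma\rho/4}\|v\|.\qquad\square$$

## 5. Error estimates for the control problem

We introduce the auxiliary adjoint state and control
$$\hat p=K_{kh}^*\bar r,\qquad\tilde u=\chi_\omega\Pi(\hat p)\in U_{ad}.$$
The next lemma shows that the state error depends on $\tilde u-\bar u$ only through its image under $S$.

**Lemma 5.1.** *Let $\Theta=\|(S_{kh}-S)\tilde u\|_*+\|S(\tilde u-\bar u)\|_*$. Then*
$$\|\bar u_{kh}-\tilde u\|_I+\|\bar y-\bar y_{kh}\|_*\le C\Theta .$$

*Proof.* Put $v=\bar u_{kh}-\tilde u$ and $\delta=K_{kh}\tilde u-K\bar u$, so that $\|\delta\|_Z\le C\Theta$. The projection formulas give $(\hat p+\alpha\tilde u,v)_I\ge0\ge(\bar p_{kh}+\alpha\bar u_{kh},v)_I$. Since $\bar p_{kh}-\hat p=K_{kh}^*(K_{kh}v+\delta)$,
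$$\alpha\|v\|_I^2\le-\|K_{kh}v\|_Z^2-(\delta,K_{kh}v)_Z\le\tfrac14\|\delta\|_Z^2 .$$
Finally, $\bar y_{kh}-\bar y=S_{kh}v+(S_{kh}-S)\tilde u+S(\tilde u-\bar u)$, and (4.8) bounds the first term. $\square$

To estimate $\Theta$ we study $D=E_{kh}-E$. For $x_0\in\Omega_0$, define $D_{x_0}(t,\sigma)\in L^2(\Omega)$ by
$$(D_{x_0}(t,\sigma),v)=(D(t,\sigma)v)(x_0),\qquad v\in L^2(\Omega).$$
Estimate (5.1) below is a classical nonsmooth data estimate [19]. The proof of (5.2) follows the splitting in [13, 14]. We give both proofs because we need the dependence on $\tau$ on arbitrary time grids.

**Proposition 5.1.** *For $x_0\in\Omega_0$, $\tau=|\sigma-t|>0$ and $\rho>0$,*

$$\|D(t,\sigma)\|\le C\frac\varepsilon{\tau+\varepsilon},\tag{5.1}$$

$$\|D_{x_0}(t,\sigma)\|\le C\tau^{-n/4}\min\Big\{1,\frac\varepsilon\tau\ln\Big(2+\frac\tau\varepsilon\Big)\Big\},\tag{5.2}$$

$$\|D_{x_0}(t,\sigma)\|_{L^2(\Omega\setminus B_\rho(x_0))}\le C\tau^{-3/4}e^{-c\rho/\sqrt{\tau+\varepsilon}}.\tag{5.3}$$

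*Proof.* Estimate (5.3) follows from Lemma 4.3 and (2.1).

Fix a large constant $C_2\ge3$. For $\tau\le C_2\varepsilon$, (5.1) and (5.2) follow from (4.7) and (2.1). For $t-\sigma>C_2\varepsilon$ we have $D=0$. It remains to treat $\sigma-t=\tau>C_2\varepsilon$.

Step 1. Let $R(\lambda)=\prod_{j=m}^l(1+k_j\lambda)^{-1}$ for $\lambda\ge0$. Concavity of the logarithm and $\tau'\ge3k$ give
$$R(\lambda)\le(1+k\lambda)^{-\tau'/k}\le(1+\tau'\lambda/3)^{-3}.$$
Moreover,
$$0\le R(\lambda)-e^{-\tau'\lambda}\le R(\lambda)\sum_j\big(k_j\lambda-\ln(1+k_j\lambda)\big)\le\tfrac12k\tau'\lambda^2R(\lambda),$$
and $|e^{-\tau\lambda}-e^{-\tau'\lambda}|\le2k\lambda e^{-\tau\lambda}$. Thus $\lambda^q|R(\lambda)-e^{-\tau\lambda}|\le Ck\tau^{-1-q}$ for $q=0,1$.

For complex $\lambda$ with $|\arg\lambda|=3\pi/4$ we have
$$(\lambda+A_h)^{-1}P_h-(\lambda+A)^{-1}=(1+\lambda A_h^{-1}P_h)^{-1}(R_h-1)A^{-1}(1+\lambda A^{-1})^{-1}.$$
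By self-adjointness and (4.4), this operator has norm at most $Ch^2$. Integration against $\lambda^qe^{\tau\lambda}$ along the two rays yields $\|A_h^qe^{-\tau A_h}P_h-A^qe^{-\tau A}\|\le Ch^2\tau^{-1-q}$. Altogether,

$$\|A_h^qE_{kh}-A^qE\|\le C\varepsilon\tau^{-1-q},\qquad q=0,1.\tag{5.4}$$

This proves (5.1).

Step 2. Let $\|v\|=1$, $w=e^{-\tau A}v$ and $\chi=E_{kh}v-R_hw$. Then $A_h\chi=P_h(A_hE_{kh}v-Aw)$. By (5.4) and (4.4), $\|\chi\|\le C\varepsilon\tau^{-1}$ and $\|A_h\chi\|\le C\varepsilon\tau^{-2}$. Hence $|\chi(x_0)|\le C\varepsilon\tau^{-1-n/4}$ by (4.6).

Take $d=c\sqrt\tau$, with a fixed $c\le\frac12$ such that $4d\le d_0$. If $C_2$ is large, then $d\ge C_0h$. Interior derivative estimates for the heat equation [6, Section 2.3] give $\|\nabla^2w\|_{L^\infty(B_{2d}(x_0))}\le Cd^{-2-n/2}$. By (4.5) and (4.4),
$$|(w-R_hw)(x_0)|\le Ch^2\ln(2+\tau/h^2)\,\tau^{-1-n/4}.$$
Since $x\mapsto x\ln(2+\tau/x)$ is increasing, (5.2) follows. $\square$

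With $c$ from (5.3), set $L=\max\{1,\sqrt2/c\}$ and $\rho_*=L\ell\sqrt\varepsilon$.

**Lemma 5.2.** *Let $\rho_*\le\rho\le\operatorname{diam}\Omega$. There are functions $\kappa,\kappa_\rho$ on $(0,T)$ such that, for all $x_0\in\Omega_0$,*

$$\|D_{x_0}(t,\sigma)\|_{L^1(\Omega)}\le\kappa(\tau),\qquad\int_0^T\kappa\,d\tau\le C\ell^{2+n/2}\varepsilon,\tag{5.5}$$

$$\|D_{x_0}(t,\sigma)\|_{L^2(\Omega\setminus B_\rho(x_0))}\le\kappa_\rho(\tau),\qquad\int_0^T\tau^s\kappa_\rho\,d\tau\le C\ell^{1+n/2}\varepsilon\rho^{2s-n/2}.\tag{5.6}$$

*Here $s=0$ if $n=2$, and $0\le s\le\frac12$ if $n=3$.*

*Proof.* For (5.5), split $\Omega$ at distance $L\ell\sqrt{\tau+\varepsilon}$ from $x_0$. Use the Cauchy–Schwarz inequality, with (5.2) inside and (5.3) outside. This gives the majorant
$$\kappa(\tau)=C\ell^{n/2}(1+\varepsilon/\tau)^{n/4}\min\{1,\ell\varepsilon/\tau\}+C\varepsilon\tau^{-3/4},$$
whose integral is as stated.

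For (5.6), put $\tau_\rho=(\rho/(L\ell))^2\ge\varepsilon$. For $\tau\le\tau_\rho$, (5.3) allows $\kappa_\rho=C\varepsilon\tau^{-3/4}$. For $\tau>\tau_\rho$, (5.2) allows $\kappa_\rho=C\ell\varepsilon\tau^{-1-n/4}$. The integral is at most $C\varepsilon+C\ell\varepsilon\tau_\rho^{s-n/4}$, which gives the claim. $\square$

By (4.3), the error of the auxiliary adjoint state is $\hat p-\bar p=\sum_i\eta_i+\sum_j\xi_j$, where
$$\eta_i(t)=\int_ID_{x^i}(t,\sigma)r_i(\sigma)\,d\sigma,\qquad\xi_j(t)=D(t,t^j)g_j .$$

**Lemma 5.3.** *For $u\in U_{ad}$, $\sigma\in(0,T]$ and $\rho_*\le\rho\le\operatorname{diam}\Omega$,*

$$\|(S_{kh}-S)u(\sigma)\|\le C\ell\varepsilon,\qquad|(S_{kh}-S)u(\sigma,x^i)|\le C\ell^{2+n/2}\varepsilon,\tag{5.7}$$

$$\|\xi_j\|_{L^1(I,L^2(\Omega))}\le C\ell\varepsilon,\qquad\|\xi_j\|_I\le C(\beta-1)\varepsilon^{1/2},\tag{5.8}$$

$$\|\eta_i\|_{L^1(I\times\Omega)}\le C\ell^{2+n/2}\varepsilon,\qquad\|\eta_i\|_I\le C\varepsilon^{1-n/4},\tag{5.9}$$

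$$\|\eta_i\|_{L^2(I\times(\Omega\setminus B_\rho(x^i)))}\le C\ell^{1+n/2}\varepsilon\rho^{-n/2}.\tag{5.10}$$

*Proof.* Estimates (5.7) and (5.8) follow by integrating (5.1) and (5.5), using $|u|\le u_*$. The other three follow from Young's convolution inequality with (5.5), (5.2) and (5.6), respectively. Note that the right side of (5.2) has integral at most $C\varepsilon^{1-n/4}$. $\square$

We can now prove the main results.

**Theorem 5.1.** *Let $y^i_{d_S}\in L^2(I)$ and $y^j_{d_T}\in L^2(\Omega)$. For quasi-uniform spatial meshes, arbitrary time grids and sufficiently small $\varepsilon=k+h^2$,*

$$\|\bar y-\bar y_{kh}\|_*+\|\bar u-\bar u_{kh}\|_{L^1(I\times\omega)}\le C\begin{cases}\ell\,(k+h^2),&\beta=2,\\ \ell^4(k+h^2),&\beta<2,\ n=2,\\ \ell^{5/3}(k^{2/3}+h^{4/3}),&\beta<2,\ n=3,\end{cases}\tag{5.11}$$

$$\|\bar u-\bar u_{kh}\|_{L^2(I\times\omega)}\le C\begin{cases}k^{1/2}+h,&\beta=2\text{ or }n=2,\\ \ell^{5/4}(k^{1/2}+h),&\beta<2,\ n=3.\end{cases}\tag{5.12}$$

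*Proof.* Set $v_i=\min\{2u_*,|\eta_i|/\alpha\}$ and $f_j=\min\{2u_*,|\xi_j|/\alpha\}$. Since $\Pi$ is bounded and Lipschitz, and $S$ preserves positivity,

$$|\tilde u-\bar u|\le\sum_iv_i+\sum_jf_j,\qquad\|S(\tilde u-\bar u)\|_*\le\sum_i\|Sv_i\|_*+\sum_j\|Sf_j\|_*.\tag{5.13}$$

Step 1. By (5.8), $\sup_\sigma\|Sf_j(\sigma)\|\le C\ell\varepsilon$. If $\beta=2$, then $v_i=0$ and $\|\cdot\|_*$ contains no point values, so (5.7) gives $\Theta\le C\ell\varepsilon$.

For $\beta<2$ we also need point values. The bound $f_j\le2u_*$ and (2.1) give
$$Sf_j(\sigma,x^i)\le2u_*\varepsilon+C\int_{\{t\in I:\,\sigma-t>\varepsilon\}}(\sigma-t)^{-n/4}\|f_j(t)\|\,dt .$$
By Young's inequality and (5.8), the $L^2(I)$ norm of this function is at most $C\varepsilon+C\ell\varepsilon\|\tau^{-n/4}\|_{L^2(\varepsilon,T)}$. Hence $\|Sf_j\|_*\le C\ell^{3/2}\varepsilon$ for $n=2$, and $\|Sf_j\|_*\le C\ell\varepsilon^{3/4}$ for $n=3$.

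Step 2. We apply Lemma 2.1 and (5.10) to $v_i$. For $n=2$, the choice $\rho_0=\rho_*$ gives
$$\|Sv_i\|_*\le C\ell\rho_*^2+C\sum_\rho\ell^3\varepsilon\le C\ell^4\varepsilon .$$
For $n=3$, the choice $\rho_0=(\ell^{5/2}\varepsilon)^{1/3}\ge\rho_*$ gives
$$\|Sv_i\|_*\le C\rho_0^2+C\ell^{5/2}\varepsilon\sum_\rho\rho^{-1}\le C\ell^{5/3}\varepsilon^{2/3},$$
and also
$$\|v_i\|_I\le C\rho_0^{3/2}+C\ell^{5/2}\varepsilon\rho_0^{-3/2}\le C\ell^{5/4}\varepsilon^{1/2}.$$

Step 3. Steps 1 and 2, together with (5.7), bound $\Theta$ by the right side of (5.11). By (5.13), (5.8) and (5.9), the same bound holds for $\|\tilde u-\bar u\|_{L^1}$. The right side of (5.12) bounds $\|\tilde u-\bar u\|_I$: use (5.8) for $f_j$, and for $v_i$ use (5.9) if $n=2$ and Step 2 if $n=3$. Lemma 5.1 and the triangle inequality complete the proof. $\square$

**Theorem 5.2.** *Suppose, in addition, that $(R_s)$ holds. Then*

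$$\|\bar y-\bar y_{kh}\|_*+\|\bar u-\bar u_{kh}\|_{L^1(I\times\omega)}\le C\ell^{9/2}\varepsilon^{\frac2{3-2s}},\tag{5.14}$$

$$\|\bar u-\bar u_{kh}\|_{L^2(I\times\omega)}\le C\ell^3\varepsilon^{\frac3{6-4s}}+C(\beta-1)\varepsilon^{1/2}.\tag{5.15}$$

*In particular, for $n=3$, $\beta=1$ and targets of bounded variation, the state error is at most $C\ell^{9/2}(k+h^2)$ and the $L^2$ control error is at most $C\ell^3(k^{3/4}+h^{3/2})$.*

*Proof.* Put $\rho_0=L\ell\,\varepsilon^{1/(3-2s)}$, so that $\rho_*\le\rho_0<d_0$. Below, $\rho_0\le\rho\le\operatorname{diam}\Omega$.

Step 1. Write $\eta_i(t)=r_i(t)a_i(t)+\eta_i'(t)$, where
$$a_i(t)=\int_ID_{x^i}(t,\sigma)\,d\sigma,\qquad\eta_i'(t)=\int_ID_{x^i}(t,\sigma)\big(r_i(\sigma)-r_i(t)\big)\,d\sigma .$$
By (5.6), Minkowski's inequality and $[r_i]_s\le C$,
$$\sup_t\|a_i(t)\|_{L^2(\Omega\setminus B_\rho(x^i))}\le C\ell^{5/2}\varepsilon\rho^{-3/2},\qquad\|\eta_i'\|_{L^2(Q_\rho)}\le C\ell^{5/2}\varepsilon\rho^{2s-3/2}.$$

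On $I\times B^i$ put $b_i=|\Pi(\bar p+r_ia_i)-\Pi(\bar p)|$. Lemma 3.1, with $a=r_i\Psi_i$, $w=w_i$ and $\delta=a_i/\Psi_i$, gives
$$b_i\le C|x-x^i|\,|a_i|\,(1+|w_i|).$$
Hence, by Lemma 3.2,
$$\|b_i\|_{L^2(Q_\rho\cap(I\times B^i))}\le C\rho\cdot\ell^{5/2}\varepsilon\rho^{-3/2}\cdot\ell\rho^{2s-1}=C\ell^{7/2}\varepsilon\rho^{2s-3/2}.$$

Step 2. Keep $f_j$ as before, and redefine
$$v_i=\begin{cases}2u_*&\text{on }I\times B_{\rho_0}(x^i),\\ b_i+|\eta_i'|/\alpha&\text{on }I\times(B^i\setminus B_{\rho_0}(x^i)),\\ |\eta_i|/\alpha&\text{on }I\times(\Omega\setminus B^i).\end{cases}$$
Since the balls $B^i$ are disjoint, (5.13) remains true. Step 1 and (5.10), the latter with radius $d_0$, give $\|v_i\|_{L^2(Q_\rho)}\le C\ell^{7/2}\varepsilon\rho^{2s-3/2}$. Lemma 2.1 and summation over the shells now yield
$$\|Sv_i\|_*\le C\rho_0^2+C\ell^{9/2}\varepsilon\rho_0^{2s-1}\le C\ell^{9/2}\varepsilon^{\frac2{3-2s}},$$
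$$\|v_i\|_I\le C\rho_0^{3/2}+C\ell^{7/2}\varepsilon\rho_0^{2s-3/2}\le C\ell^3\varepsilon^{\frac3{6-4s}}.$$

Step 3. For $x\in\Omega_0$, (5.5) gives $|\xi_j(t,x)|\le\kappa(|t-t^j|)\|g_j\|_{L^\infty}$. The kernel $G(\tau,\cdot;x^i)$ has mass at most one and is bounded outside $B^i$. Therefore
$$Sf_j(\sigma,x^i)\le\|f_j\|_{L^1(I,L^\infty(B^i))}+C\|f_j\|_{L^1(I\times\Omega)}\le C\ell^{7/2}\varepsilon .$$
With (5.8), this gives $\|Sf_j\|_*\le C\ell^{7/2}\varepsilon$.

In view of (5.7), $\Theta$ is thus bounded by the right side of (5.14). By (5.8) and (5.9), $\|\tilde u-\bar u\|_{L^1}\le C\ell^{7/2}\varepsilon$. By Step 2 and (5.8), $\|\tilde u-\bar u\|_I$ is bounded by the right side of (5.15). Lemma 5.1 completes the proof. $\square$

**Remark 5.1.** Theorem 5.1 accounts, up to logarithms, for the state orders observed in both examples of [15, Section 6].

## 6. Lower bounds

In this section $\omega=\Omega$ and $[u_a,u_b]=[0,1]$. In Theorems 6.1 and 6.2 we take $\beta=1$ and $N_1=1$, place the origin at $x^1$, and identify $Z$ with $L^2(I)$.

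The examples are built by prescribing the residual. For any $r\in Z$, (3.1) shows that

$$\bar u=\Pi(K^*r)\quad\text{is the optimal control for the target}\quad z=K\bar u-r.\tag{6.1}$$

For $\beta=1$, Lemma 2.2 gives $[z]_s\le C+[r]_s$.

**Theorem 6.1.** *Let $n=3$ and $0\le s\le\frac12$, or let $n=2$ and $s=0$. For every sufficiently fine uniform time grid there is a target with $[z]_s+\|z\|_{L^\infty(I)}\le C$ such that, for all sufficiently fine spatial meshes,*
$$\|\bar u-\bar u_{kh}\|_I\ge c\,k^{(1+s)/2}.$$
*If $n=3$, then also*
$$\|\bar y-\bar y_{kh}\|_I\ge c\,k^{2(1+s)/3},\qquad\|\bar u-\bar u_{kh}\|_{L^1(I\times\Omega)}\ge c\,k^{2(1+s)/3}.$$
*The constants, and the smallness thresholds for $k$ and $h$, are independent of both meshes.*

*Proof.* Step 1: a residual that the scheme does not see. Let $L_0\ge1$ be a constant to be fixed below. Put
$$b=k^{1+s},\qquad\varrho=L_0b^{1/n},\qquad\nu=\varrho^{-2}.$$
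Then $\varrho^2\ge L_0^2k$, and so $\nu\le1/k$. Define
$$F(t)=b\,\big(1-\cos(2\pi t/k)\big)\sin(\nu t)\quad(t\in\mathbb R),\qquad r=F'|_I .$$
We have $|r|\le Ck^s$, $|r'|\le Ck^{s-1}$ and $r(0)=r(T)=0$, hence $[r]_s\le C$. Define $\bar u$ and $z$ by (6.1), and let $\zeta=K\bar u$.

Since $F(t_m)=0$, the function $r$ has mean zero on every $I_m$ and is orthogonal to the range of $K_{kh}$. Consequently $\bar u_{kh}$ minimizes
$$J(u)=\tfrac12\|K_{kh}u-\zeta\|_Z^2+\tfrac\alpha2\|u\|_I^2$$
over $U_{ad}$. Comparison with $u=0$ gives

$$\sqrt\alpha\,\|\bar u_{kh}\|_I\le\|\zeta\|_Z.\tag{6.2}$$

Step 2: the continuous control. For $x\ne0$, integration by parts gives
$$\bar p(t,x)=-\int_0^{T-t}\partial_\tau G(\tau,x;0)F(t+\tau)\,d\tau .$$
Thus, by (2.1) and (2.2),

$$0\le\bar u\le C\min\{1,b|x|^{-n}\}.\tag{6.3}$$

Now let $t\le T/2$ and $\varrho\le|x|\le2\varrho$. Replacing $G$ by $\Gamma$ and the upper limit by $\infty$ changes the integral by $\mathcal O(b)$. The part of $F$ containing the cosine has frequencies $2\pi/k\pm\nu\ge5/k$. After one more integration by parts, its contribution is
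$$\mathcal O(bk\varrho^{-n-2})=\mathcal O(L_0^{-n-2}).$$
Rescaling the remaining part, we obtain, with constants independent of $L_0$,
$$-\bar p(t,x)=L_0^{-n}\Big(\operatorname{Im}\big(e^{\mathrm i\nu t}\Phi(x/\varrho)\big)+\mathcal O(L_0^{-2})\Big)+\mathcal O(b),\qquad\Phi(x)=\int_0^\infty\partial_\tau\Gamma(\tau,x)e^{\mathrm i\tau}d\tau .$$

The Laplace transform of $\Gamma$ gives
$$\Phi(x)=-\mathrm i\,\frac{e^{-\sqrt{-\mathrm i}\,|x|}}{4\pi|x|}\quad(n=3),\qquad\Phi(x)=-\mathrm i\,\frac{\mathrm K_0(\sqrt{-\mathrm i}\,|x|)}{2\pi}\quad(n=2).$$
The Bessel function $\mathrm K_0$ has no zeros in the right half-plane. Hence $|\Phi|$ is bounded below on $1\le|x|\le2$ in both dimensions.

Fix $L_0$ large, and then let $k$ be small. For each $x$ in the shell, the imaginary part above is at least $\frac12|\Phi(x/\varrho)|$ during one third of every period. Therefore

$$\bar u\ge c\ \text{ on a set }\ W\subset(T/4,T/2)\times\{\varrho\le|x|\le2\varrho\}\ \text{ with }\ |W|\ge cb.\tag{6.4}$$

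Step 3: the control error. By (6.3) and (2.1),
$$0\le\zeta(t)\le C\int_\Omega\min\{1,b|x|^{-n}\}\int_0^T\Gamma(\tau,x)\,d\tau\,dx\le C\begin{cases}b|\ln b|^2,&n=2,\\ b^{2/3},&n=3.\end{cases}$$
So $\|\bar u_{kh}\|_I=o(b^{1/2})$ by (6.2), while $\|\bar u\|_I\ge cb^{1/2}$ by (6.4). This proves the first claim.

Step 4: the state error for $n=3$. Put $\Lambda=b^{2/3}$. We know that $\|\zeta\|_Z+\|\bar u_{kh}\|_I\le C\Lambda$. By (6.4) and (2.2),
$$\int_{T/4}^T\zeta\,dt\ge c\iint_W\int_0^{T/2}G(\tau,x;0)\,d\tau\,dx\,dt\ge\frac{cb}\varrho\ge c\Lambda .$$
The observation $K1$ of the constant control is nonnegative, and it is bounded below by a positive constant on $(T/4,T)$. By (5.7), for small $\varepsilon$,
$$(K_{kh}1,\zeta)_Z\ge(K1,\zeta)_Z-C\ell^{7/2}\varepsilon\Lambda\ge c\Lambda .$$
For a small fixed $\theta>0$, the constant control $\theta\Lambda$ is admissible, and
$$\tfrac12\|\zeta\|_Z^2-\|\zeta\|_Z\|K_{kh}\bar u_{kh}\|_Z\le J(\bar u_{kh})\le J(\theta\Lambda)\le\tfrac12\|\zeta\|_Z^2-(c\theta-C\theta^2)\Lambda^2 .$$
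Hence $\|K_{kh}\bar u_{kh}\|_Z\ge c\Lambda$. On the other hand, (4.6), Hölder's inequality and (4.8) give
$$\|K_{kh}\bar u_{kh}\|_Z\le C\|\bar y_{kh}\|_I^{1/4}\|A_h\bar y_{kh}\|_I^{3/4}\le C\|\bar y_{kh}\|_I^{1/4}\Lambda^{3/4}.$$
It follows that $\|\bar y_{kh}\|_I\ge c\Lambda$.

By duality, (4.7) gives $\|E_{kh}v\|\le C\tau^{-3/4}\|v\|_{L^1}$, and by (2.1) the same holds for $E$. Thus
$$c\Lambda^2\le\|\bar y_{kh}\|_{L^1(I,L^2)}\|\bar y_{kh}\|_{L^\infty(I,L^2)}\le C\|\bar u_{kh}\|_{L^1(I\times\Omega)}\,\Lambda,$$
so that $\|\bar u_{kh}\|_{L^1}\ge c\Lambda$. In contrast, (6.3) gives
$$\|\bar y\|_I+\|\bar u\|_{L^1}\le C\|\bar u\|_{L^\infty(I,L^1)}\le Cb|\ln b|=o(\Lambda).$$
The last two claims follow. $\square$

The next example uses a residual that is constant in time.

**Theorem 6.2.** *For every sufficiently fine spatial mesh there is a target with $[z]_{1/2}\le C$ such that, for every time grid,*
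$$\|\bar u-\bar u_{kh}\|_I\ge c\begin{cases}h/|\ln h|,&n=2,\\ h^{3/2},&n=3.\end{cases}$$

*Proof.* Let $g(\rho)=-\frac1{2\pi}\ln\rho$ for $n=2$, and $g(\rho)=\frac1{4\pi\rho}$ for $n=3$. Take $r\equiv-\alpha a$ in (6.1), with $a=1/(4g(h))$. Then
$$-\frac{\bar p(t,x)}\alpha=a\int_0^{T-t}G(\tau,x;0)\,d\tau=a\big(g(|x|)+\psi_t(x)\big).$$
Here $\Delta\psi_t=G(T-t,\cdot;0)$, and $\psi_t$ is bounded in $L^1(\Omega)$. By interior regularity, $\psi_t$ is bounded in $C^2$ near the origin, uniformly for $t\le T/2$.

Choose an element containing a point at distance $2h$ from the origin. It lies in $\{h\le|x|\le3h\}$ and contains a ball $B_{2\vartheta h}(x_c)$, with a fixed $\vartheta\le\frac14$. On this ball, for $t\le T/2$ and small $h$, we have $\bar u=-\bar p/\alpha\in[\frac1{24},\frac12]$.

Let $\mathbf e=x_c/|x_c|$. On the ball, the angle $\varphi$ between $x$ and $\mathbf e$ satisfies $\cos^2\varphi\ge\frac34$. With a dimensional constant $c_n>0$,
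$$\partial_{\mathbf e}^2\,g(|x|)=c_n|x|^{-n}(n\cos^2\varphi-1)\ge ch^{-n}.$$
So for $x\in B_{\vartheta h}(x_c)$, the second difference of $\bar u(t,\cdot)$ at the three points $x$, $x\pm\vartheta h\mathbf e$ is at least $cah^{2-n}$.

By (4.2), $\bar u_{kh}(t,\cdot)$ is a truncated affine function on the element. Either its second difference at these points vanishes, or it equals $0$ or $1$ at one of them. Since $ah^{2-n}\le C$, in both cases $|\bar u-\bar u_{kh}|\ge cah^{2-n}$ at one of the three points. Squaring, summing over the three points and integrating over $(0,T/2)\times B_{\vartheta h}(x_c)$ gives $\|\bar u-\bar u_{kh}\|_I\ge cah^{2-n/2}$, which is the claim. $\square$

**Remark 6.1.** For $\beta=2$, let $\varphi_1$ be a first eigenfunction of $A$ with $0\le\varphi_1\le1$ and eigenvalue $\lambda_1$. In (6.1), prescribe the residual $-\alpha\varphi_1$ at $t^1$ and zero at the other times. Then $\bar u=e^{-\lambda_1(t^1-t)}\varphi_1$ for $t<t^1$, and $\bar u=0$ afterwards. Since $\bar u_{kh}$ is constant in time on each step, $\|\bar u-\bar u_{kh}\|_I\ge ck^{1/2}$ whenever $t^1$ is the midpoint of a step of length $k$.

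**Remark 6.2.** The state order $k+h^2$ is the approximation order of the discrete space and cannot be exceeded. Theorem 6.1 with $s=0$ and Remark 6.1 show that the remaining powers of $\varepsilon$ in Theorem 5.1 cannot be raised. Theorem 6.1 with $s=\frac12$ and Theorem 6.2 show that both terms in the control bound $k^{3/4}+h^{3/2}$ are needed on bounded sets for $[\cdot]_{1/2}$. For $0<s<\frac12$, a gap remains between Theorems 5.2 and 6.1.
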